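# Lower Bounds for Multiroute Flows: Two Commodities and Shortest Augmenting 2-Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network with integer capacities and two terminal pairs, and fix positive integers $m_1,m_2$. The two-commodity multiroute maximum flow problem asks for a flow of largest total value in which commodity $i$ travels along systems of $m_i$ edge-disjoint paths. We show that its optimal values have bounded denominators if and only if $m_1+m_2\le 3$. For $m_1+m_2\ge 5$, every nonempty rational polytope is affinely equivalent to a projection of the set of optimal flows of some network, even a planar one with all terminals on the outer face. In the same range, and without planarity, the denominators can be exponential in the number of edges. For one commodity in a directed network $(V,A)$, we show that the shortest 2-route algorithm of Du and Chandrasekaran makes $\Theta(|V|^2|A|)$ augmentations in the worst case, a factor $|V|$ more than the bound stated for it.

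**Keywords** multiroute flow, two-commodity flow, fractionality, augmenting-path, lower bound

## 1 Introduction

**The Problem:** An $m$-route is a system of $m$ edge-disjoint (or arc-disjoint) paths from a source to a destination. Flow sent along $m$-routes survives any $m-1$ failures. For one commodity, much of ordinary flow theory carries over to this setting. Du and Chandrasekaran [8] give an augmenting-path algorithm, bound its running time for $m=2$, and propose it as a basis for the two-commodity problem. We ask how far both the time bound and the extension can go.

Two-commodity flow in directed networks already encodes linear programming [12], so we take the two-commodity problem to be undirected. Each edge has a reference orientation, and a negative flow runs against it. We allow parallel edges, since subdividing them changes nothing.

**Definition 1.1** ***($(m_1,m_2)$-MFP)*** *Let $G=(V,E,u)$ be an undirected network with terminal pairs $(s_1,t_1)$ and $(s_2,t_2)$. An **$(m_1,m_2)$-flow** with **values** $\lambda_1,\lambda_2\ge0$ is a pair $f_1,f_2\in R^E$ such that*

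$$f_i \text{ is an } s_i\text{-}t_i \text{ flow of amount } m_i\lambda_i,\qquad i=1,2, \tag{1}$$

$$|f_1(e)|+|f_2(e)|\le u(e),\qquad \forall e\in E, \tag{2}$$

$$|f_i(e)|\le\lambda_i,\qquad \forall e\in E,\ i=1,2. \tag{3}$$

*The problem is to maximize $\lambda_1+\lambda_2$.*

By a theorem of Kishimoto [13] (see also [1]), an acyclic flow satisfies (1) and (3) exactly when it is a nonnegative combination of $m_i$-routes of total weight $\lambda_i$. So this is the problem of packing $m_1$-routes and $m_2$-routes. We regard $m_1$ and $m_2$ as constants, and all our capacities are integers.

**Previous Work:** For one commodity, Kishimoto [13] proves a max-flow-min-cut theorem. It expresses the optimum as a sum of capacities divided by an integer that is at most $m$. For two commodities with $m_1=m_2=1$, Hu [11] proves a max-flow-min-cut theorem and the existence of a half-integer optimal flow. Sakarovitch [14] treats that case through the flows $f_1+f_2$ and $f_1-f_2$, a device we use throughout.

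The closest work is that of Du and Chandrasekaran [6, 7] on two multiroute commodities. We could not consult its full text. As we recall it, it obtains quarter-integer optimal flows in a special case, and gives an example of the difficulties that augmenting paths meet in general. Later work on several multiroute commodities, such as [2, 3], concerns approximation.

For directed networks, Itai [12] reduces linear programming to ordinary two-commodity flow, and Ding, Kyng and Zhang [5] make the reduction nearly linear. De Loera and Onn [4] represent all rational polytopes as three-way transportation polytopes. Hu's theorem excludes such behavior for two ordinary commodities in an undirected network.

**New Results:** Undirected two-commodity flows and single-commodity multiroute flows are each well behaved. We show that their combination is not, and we locate the point at which bounded denominators are lost.

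1. If $m_1+m_2=4$, every positive integer is the denominator of some optimal value. Moreover, augmenting along a bounded number of paths at a time, by a common amount, cannot always improve a non-optimal flow (Theorem 3.1). This includes the case of two 2-route commodities.
2. If $m_1+m_2\ge5$, the problem encodes every integer system $Bx=b$, $-1\le x\le1$. The network has $O(N\log N)$ edges, where $N=\sum|B_{ij}|$. A planar network with $O(N^2\log^2N)$ edges and all terminals on the outer face also suffices (Theorem 3.4).
3. If $m_1+m_2\ge5$, the largest denominator of an optimal value is $2^{\Theta(|E|)}$ (Theorem 3.5).

Hence, for $m_1+m_2\ge4$, the optimum is not given by any min-max formula whose terms are integer combinations of capacities with bounded divisors, as in the theorems of Hu and Kishimoto. For $m_1+m_2\le3$, quarter-integer optimal flows exist. This is presumably the special case of [7]. We claim no novelty for it, and include a proof to complete the classification.

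Our last result concerns one commodity. Theorem 4.5 of [8] rests on a bound of $O(|V||A|)$ augmentations for the algorithm AUG$'$. We show that this bound is false, and that the worst case is $\Theta(|V|^2|A|)$ however ties are broken (Theorem 4.1). The algorithm remains strongly polynomial.

Section 2 constructs a family of grid networks, and Section 3 derives the two-commodity results from it. Section 4 treats AUG$'$, and Section 5 concludes.

## 2 Grid Networks

Put $h=f_1+f_2$ and $g=f_1-f_2$. Then (2) says that $|h|\le u$ and $|g|\le u$, so only (3) couples $h$ with $g$. We build a grid in which $h$ saturates the horizontal edges, $g$ saturates the vertical edges, and (3) is tight on selected diagonals.

**Definition 2.1** *Divide the rectangle $[0,p]\times[0,q]$ into unit cells, where cell $(i,j)=[i-1,i]\times[j-1,j]$ lies in column $i$ and row $j$. A **board** consists of the following data.*

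(1) *There are $m_1-1$ **ascending tracks** and $m_2-1$ **descending tracks**. An ascending track is a lattice path from $(0,0)$ to $(p,q)$ with steps $(1,0)$, $(0,1)$, $(1,1)$. A descending track goes from $(0,q)$ to $(p,0)$ with steps $(1,0)$, $(0,-1)$, $(1,-1)$. Tracks may meet, but no cell is crossed diagonally by two of them. The cells crossed diagonally are **marked** and form the set $D$. A marked cell is **owned** by commodity 1 if its track ascends, and by commodity 2 otherwise.*

(2) *There is a set, possibly empty, of **slits**. These are horizontal unit segments at heights in $\{1,\dots,q-1\}$ that no track uses. They all lie in one column, which has no marked cell.*

(3) *There are integers $\alpha_i$ for the columns and $\beta_j$ for the rows, with $\sum\alpha_i=\sum\beta_j$, and integer **bounds** $c_d\ge0$ for $d\in D$.*

Given a board and $\kappa\in\{0,1\}$, put $\sigma=m_1+m_2$ and
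$$K=4\sigma+\sum_{d\in D}(c_d+2)+\sum_i|\alpha_i|+\sum_j|\beta_j|.$$

**Construction GRID**

**Step 1.** (Graph) In the *sparse* version, the vertices are the lattice points on the boundary or on a track. In the *planar* version, they are all lattice points of the rectangle. Join consecutive vertices of each horizontal and each vertical line by a *link*, but omit the links that contain a slit. In each marked cell add the *diagonal* used by its track. Orient vertical links upward, and horizontal links and diagonals to the right.

**Step 2.** (Base flow) Let $\nu$ be the number of maximal straight segments formed by links, and let $L=\nu K$. Note that $4\le\nu=O(p+q)$. The boundary and all vertical lines are intact. Hence each segment lies on a path of links from $(0,0)$ to $(p,q)$ that moves right and up and turns at most three times. Let $\bar f_1$ send $K$ along one such path for each segment, and $L$ along each ascending track. Define $\bar f_2$ in the same way from $(0,q)$ to $(p,0)$, moving right and down and using the descending tracks.

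**Step 3.** (Capacities) Give each link the capacity $|\bar f_1|+|\bar f_2|$. Then subtract $\alpha_i$ on the bottom link of column $i$, and add $\beta_j$ on the rightmost link of row $j$. Realize each link by $4\sigma$ parallel edges, which divide its capacity into integers as equally as possible. The diagonal of $d$ is a single edge of capacity $L+c_d$.

**Step 4.** (Terminals) Let $t_1=(p,q)$ and $t_2=(p,0)$. Join a new vertex $s_1$ to $(0,0)$ by $m_1$ edges, and a new vertex $s_2$ to $(0,q)$ by $m_2$ edges, all of capacity $L+\kappa$. ■

The flow $\bar f_i$ has amount $m_iL$. Horizontal links have $\bar f_1,\bar f_2\ge K$, and vertical links have $\bar f_1,-\bar f_2\ge K$. Every link has capacity at least $K\ge4\sigma$, so each of its edges has at most a fraction $1/(2\sigma)$ of that capacity.

The sparse network has $O(p+q)$ edges. It can be built with $O(p+q)$ arithmetic operations, since the paths of Step 2 can be added up by prefix sums along the lines. The planar network has $O(pq)$ edges, and its terminals lie on the outer face. The next lemma applies to both.

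For an $(m_1,m_2)$-flow, write $\lambda_i=L+\varepsilon_i$ and $\theta=m_1\varepsilon_1+m_2\varepsilon_2$. If commodity $i$ owns $d$, put $\varepsilon_d=\varepsilon_i$, and let $z_d$ be the flow of the *other* commodity on the diagonal of $d$. Consider the equations

$$\sum_{d\text{ in column }i}(z_d+\varepsilon_d)=\alpha_i+\theta,\qquad i=1,\dots,p, \tag{4}$$

$$\sum_{d\text{ in row }j}(z_d-\varepsilon_d)=\beta_j-\theta,\qquad j=1,\dots,q, \tag{5}$$

$$\sum_{d\in D_j^-}(z_d-\varepsilon_d)=\sum_{d\in D_{j+1}^-}(z_d-\varepsilon_d),\qquad\text{for each slit at height } j, \tag{6}$$

where $D_j^-$ is the set of marked cells in row $j$ to the left of the slit column.

**Lemma 2.2** (i) *Every $(m_1,m_2)$-flow satisfies $\varepsilon_1,\varepsilon_2\le\kappa$ and*
$$(p+q)\,\theta\le2\sum_{d\in D}\varepsilon_d. \tag{7}$$

(ii) *If the flow has $\varepsilon_1=\varepsilon_2=0$, then $z$ satisfies (4)–(6) and $|z_d|\le c_d$ for all $d$.*

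(iii) *Conversely, let $-1\le\varepsilon_1,\varepsilon_2\le\kappa$, and let $z$ satisfy (4)–(6) with $|z_d|\le c_d+1$ for all $d$. Then some pair $(f_1,f_2)$ with these $\varepsilon_i$ and $z_d$ satisfies (1)–(3), except possibly (2) on the diagonals. It has $|f_1|+|f_2|=L+\varepsilon_d+|z_d|$ on the diagonal of $d$.*

**Proof:** The flow on a link means the total over its edges. Let $\Delta h$ and $\Delta g$ be the deviations of $h$ and $g$ from $\bar f_1+\bar f_2$ and $\bar f_1-\bar f_2$.

(i) The edges at $s_i$ give $\varepsilon_i\le\kappa$. Let $L+y_d$ be the flow of the owner on the diagonal of $d$. Then $y_d\le\varepsilon_d$ by (3). Whichever commodity owns $d$, this diagonal carries $y_d+z_d$ units of $\Delta h$ to the right, and $y_d-z_d$ units of $\Delta g$ upward.

By (1), a total of $\theta$ units of $\Delta h$ crosses each column to the right, and $\theta$ units of $\Delta g$ cross each row upward. Since $h\le u$ on horizontal links and $g\le u$ on vertical links,
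$$\theta\le-\alpha_i+\sum_{d\text{ in column }i}(y_d+z_d),\qquad \theta\le\beta_j+\sum_{d\text{ in row }j}(y_d-z_d). \tag{8}$$
Adding these $p+q$ inequalities gives $(p+q)\theta\le2\sum y_d\le2\sum\varepsilon_d$.

(ii) Both sides of (7) vanish, so every inequality used to derive it is tight. Thus $y_d=0$ for all $d$, and (8) becomes (4) and (5). The capacity of the diagonal gives $|z_d|\le c_d$.

Tightness also gives $g=u$ on every vertical link, so $\Delta g=0$ on the vertical links off the right boundary. For a slit at height $j$, consider the vertices of height $j$ to its left. This set contains no corner, and no horizontal link leaves it. The diagonals that meet it are those of $D_j^-$, from below, and those of $D_{j+1}^-$, from above. Conservation of $\Delta g$ on this set is (6).

(iii) On the diagonal of $d$, give the owner the flow $L+\varepsilon_d$ and the other commodity the flow $z_d$. Send $\lambda_i$ units of commodity $i$ on each edge at $s_i$. Prescribe $h=u$ on horizontal links and $g=u$ on vertical links.

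By (4), exactly $\theta$ units of $\Delta h$ cross each column. So each vertical line is balanced as a whole, and $\Delta h$ extends to its links with the required balance at every vertex. In the same way, (5) balances $\Delta g$ on each horizontal line, and (6) balances it on both pieces of a line with a slit. So $\Delta g$ extends to the horizontal links. Now $f_1=(h+g)/2$ and $f_2=(h-g)/2$ satisfy (1).

Each extended deviation is the net excess of part of one line. Every prescribed edge, and the supply or demand of each commodity, contributes to that excess at most once. Hence $|\Delta h|,|\Delta g|\le K$ on all links, and so $|f_i-\bar f_i|\le K$. Thus no flow on a link reverses its sign. It follows that $|f_1|+|f_2|$ equals $h=u$ on horizontal links and $g=u$ on vertical links.

Split the flows of each link among its edges in proportion to capacity. Then (2) holds on these edges, and each has $|f_i|\le(m_iL+K)/(2\sigma)\le L/2\le\lambda_i$. On a diagonal, the owner meets (3) with equality, and $|z_d|\le K\le L-1$. So (3) holds everywhere. □

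## 3 Applications of Grid Networks

By symmetry we assume $m_1\ge m_2$.

### 3.1 Four Routes

**Theorem 3.1** *Let $(m_1,m_2)$ be $(3,1)$ or $(2,2)$, and let $k\ge1$. There are a network with $O(k)$ edges and an integer $L$ with the following properties.*

(i) *The optimal value is $2L+\frac1{k+1}$.*

(ii) *There is a flow $(f_1,f_2)$ of total value $2L$ such that, if $\delta>0$, the $x_i$ are integer flows, and $(f_1+\delta x_1,f_2+\delta x_2)$ is a better $(m_1,m_2)$-flow, then $x_1$ sends at least $k$ units from $t_1$ back to $s_1$.*

*The same holds for a planar network with $O(k^2)$ edges and all terminals on the outer face.*

**Proof:** Take $p=q=k$, no slits, $\alpha=\beta=0$, $c_d=12k+1$ and $\kappa=1$.

For $(3,1)$, one ascending track marks the cells $(i,i)$, and the other marks the cells $(i,i+1)$ with $i<k$. Commodity 1 owns $2k-1$ cells.

For $(2,2)$, the descending track marks the $k$ cells $(i,k+1-i)$. The ascending track marks $k-1$ cells, namely $(i,i)$ for $i\le\lfloor k/2\rfloor$ and $(i,i-1)$ for $i\ge\lfloor k/2\rfloor+2$.

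In both cases (7) reads
$$(k+1)\varepsilon_1+k\varepsilon_2\le0. \tag{9}$$
Hence $\varepsilon_1+\varepsilon_2\le\varepsilon_2/(k+1)\le1/(k+1)$.

To attain this bound, take $\varepsilon_1=-k/(k+1)$ and $\varepsilon_2=1$. View each marked cell as an edge between its row and its column. These edges form a path through all $2k$ rows and columns. For $(3,1)$ its order is row 1, column 1, row 2, column 2, and so on. For $(2,2)$ its order is row $k$, column 1, row 1, column $k$, row $k-1$, column 2, and so on.

Equations (4) and (5) prescribe the sum of $z$ at each vertex of this path, and each prescribed sum has absolute value at most 6. Since (7) is tight, the column sums and the row sums have the same total. Solving along the path therefore gives a solution with $|z_d|\le12k$. By Lemma 2.2(iii) it yields a feasible flow, which proves (i).

For (ii), take the flow given by $\varepsilon_1=\varepsilon_2=0$ and $z=0$. Let $X_i$ be the amount of $x_i$, so that the new flow has $\varepsilon_i=\delta X_i/m_i$. As $m_2$ divides $m_1$, a positive gain $\varepsilon_1+\varepsilon_2$ is at least $\delta/m_1$. By (9), $-\varepsilon_1\ge k(\varepsilon_1+\varepsilon_2)$, and so $X_1\le-k$. □

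For one commodity, in contrast, $m$ forward paths always suffice to improve a non-optimal flow [8].

### 3.2 Five or More Routes

Now let $m_1+m_2\ge5$. A board then has two ascending tracks and at least one more track, which may be of either kind. We first identify the linear systems that three tracks can express.

**Definition 3.2** *A **pair** of a partition of $\{1,\dots,M\}$ consists of two elements $j<j'$ that are consecutive within a block. The partition is **nonnesting** if ordering its pairs by $j$ also orders them by $j'$. A **queue system** in variables $w_1,\dots,w_M$ consists of:*

(1) *two nonnesting partitions $\mathcal X$ and $\mathcal Y$, with an equation $\sum_{j\in S}w_j=b_S$ for each block $S$ of each, where the $b_S$ are integers with the same total over $\mathcal X$ as over $\mathcal Y$;*

(2) *some **ties**, which are equations $w_j=w_{j+1}$;*

(3) *bounds $|w_j|\le c_j$ with $c_j\in\{0,1\}$.*

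Ties play the role of Itai's homologous arcs [12].

**Lemma 3.3** *For every queue system there is a board with $p+q=O(M)$ and marked cells $d_1,\dots,d_M$, which have a common owner and the bounds $c_1,\dots,c_M$, such that the following hold for $\varepsilon_1=\varepsilon_2=0$.*

(i) *Setting $w_j=z_{d_j}$ maps the solutions of (4)–(6) bijectively onto the solutions of the block equations and ties.*

(ii) *If such a solution has $|w_j|\le1$ for all $j$, then $|z_d|\le c_d$ for every other marked cell $d$.*

**Proof:** Let $\mathcal X$ have $a$ pairs and $\mathcal Y$ have $a'$ pairs. Take $p=M+1+a'$ and $q=a+M$. Put $\rho(j)=j$ if the third track ascends, and $\rho(j)=M+1-j$ if it descends. The partition $\rho(\mathcal Y)$ is nonnesting in both cases. Mark the following cells:

- $d_j=(j,\,a+\rho(j))$, for $j=1,\dots,M$;
- $(j,r)$ and $(j',r)$, for the $r$th pair $(j,j')$ of $\mathcal X$;
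- $(M+1+r,\,a+j)$ and $(M+1+r,\,a+j')$, for the $r$th pair $(j,j')$ of $\rho(\mathcal Y)$.

Call the cells of the last two kinds auxiliary. The auxiliary cells that come from first members of pairs increase strictly in both coordinates, and so do those that come from second members. Two ascending tracks mark these two sequences, and cross column $M+1$ at height $a$. The third track marks the cells $d_j$, and crosses column $M+1$ on the boundary. Any further tracks follow the boundary.

For each tie $w_j=w_{j+1}$, put a slit in column $M+1$ between the rows of $d_j$ and $d_{j+1}$. Its height is strictly between $a$ and $q$, so no track uses it. The only marked cell to the left of this column in the row of $d_j$ is $d_j$ itself. Hence (6) expresses exactly the ties.

For each $S\in\mathcal X$, set $\alpha_j=b_S$ for one $j\in S$. For each $S\in\mathcal Y$, set $\beta_{a+\rho(j)}=b_S$ for one $j\in S$. All other $\alpha_i$ and $\beta_j$ are zero. Give the auxiliary cells the bound $M+\max|b_S|$.

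Fix $S\in\mathcal X$. The columns $j\in S$ and the rows of the pairs of $S$ form a path whose edges are auxiliary cells. The auxiliary values must sum to $\alpha_j-w_j$ in column $j$, and to zero in each of these rows. This is possible if and only if $\sum_{j\in S}w_j=b_S$. The values are then unique and, up to sign, are partial sums of the $\alpha_j-w_j$. The same argument applies to $\mathcal Y$ with rows and columns exchanged. This accounts for all of (4) and (5), apart from the trivial equation of column $M+1$, and proves both claims. □

**Theorem 3.4** *Let $m_1+m_2\ge5$. Let $B$ be an integer matrix with $n$ columns and no zero row or column, and let $b$ be an integer vector. Suppose $N=\sum|B_{ij}|\ge2$, and put*
$$P=\{x\in[-1,1]^n: Bx=b\}.$$
*With $O(N\log N)$ arithmetic operations one can construct a network with $O(N\log N)$ edges, an integer $L$, a commodity $i$, and edges $e_1,\dots,e_n$, such that:*

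(i) *the capacities are integers bounded by a polynomial in $N+\|b\|_1$;*

(ii) *every $(m_1,m_2)$-flow has $\lambda_1,\lambda_2\le L$;*

(iii) *the vectors $(f_i(e_1),\dots,f_i(e_n))$, over the flows with $\lambda_1=\lambda_2=L$, form exactly $P$.*

*Properties (i)–(iii) also hold for a planar network with $O(N^2\log^2N)$ edges and all terminals on the outer face.*

**Proof:** By Lemma 3.3 and Lemma 2.2 with $\kappa=0$, it suffices to express $P$ as a coordinate projection of a queue system with $M=O(N\log N)$. All its bounds will be 1. We list the terms of $Bx=b$ by variable, and then rearrange them by equation with a radix sort. This is in the spirit of the queue layouts of graph subdivisions due to Dujmović and Wood [9].

Append the negative of every equation. Every column now sums to zero, and so does the right-hand side. Write each product $B_{ij}x_j$ as $|B_{ij}|$ *terms* $\pm x_j$. There are $2N$ terms in all.

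*The first list.* The first $2N$ positions hold the terms, grouped by variable, with the positive terms first in each group. Each group is a $\mathcal Y$-block with right-hand side 0. Tie neighboring terms of the same sign within a group. A group has equally many terms of each sign, so these equations say precisely that its values are $x_j,\dots,x_j,-x_j,\dots,-x_j$ for some $x_j$.

*One sorting pass.* Number the equations in binary, and make one pass for each bit, starting from the least significant. Let $\Lambda$ be the current list. Append three lists of new positions:

- $\Lambda'$, a copy of $\Lambda$;
- $\Lambda''$, a copy of those terms whose equation has current bit 1;
- $\Lambda^+$, the terms with bit 0 followed by the terms with bit 1.

Within each bit class, keep the order of $\Lambda$. Add the following blocks, all with right-hand side 0.

- The two or three positions of a term in $\Lambda,\Lambda',\Lambda''$ form an $\mathcal X$-block.
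- The last of these positions and the position of the term in $\Lambda^+$ form a $\mathcal Y$-block.
- For a term with bit 1, its position in $\Lambda'$ is a $\mathcal Y$-block by itself.

These equations force the successive values of a term to be $w,-w,w$ or $w,0,-w,w$. So $\Lambda^+$ carries the same values as $\Lambda$, and it becomes the current list.

*The last list.* After $O(\log N)$ passes, the terms of each equation are consecutive. They form an $\mathcal X$-block with the right-hand side of that equation.

Every position now lies in one block of each partition, and both totals of right-hand sides are zero. Within a pass, the $\mathcal X$-pairs map $\Lambda$ to $\Lambda'$ in order, and then part of $\Lambda'$ to $\Lambda''$ in order. The $\mathcal Y$-pairs map the bit-0 part of $\Lambda'$, followed by $\Lambda''$, to $\Lambda^+$ in order. In each partition, the different passes occupy disjoint intervals, and the remaining blocks are intervals disjoint from these. So both partitions are nonnesting.

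Finally, let $e_j$ be the diagonal that represents a positive term of $x_j$ in the first list. □

Thus the optimum is $2L$ exactly when $P\ne\emptyset$, and in that case the optimal flows project onto $P$. The set of optimal flows is then the same for every positive weighting of $\lambda_1$ and $\lambda_2$. Every rational polytope is affinely equivalent to some such $P$, by adding slack variables, scaling and translating. Also, any exact algorithm for $(m_1,m_2)$-MFP solves these linear systems with only a logarithmic increase in size.

**Theorem 3.5** *Let $m_1+m_2\ge5$ and $k\ge2$. There is a network with $O(k)$ edges and integer capacities polynomial in $k$ whose optimal value has denominator greater than $2^{k-1}$.*

**Proof:** Take $M=3k$. For $r=1,\dots,k$, let $\{3r-2,3r-1,3r\}$ be a $\mathcal Y$-block with right-hand side 0, and tie $w_{3r-1}=w_{3r}$. The $\mathcal X$-blocks are:

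- $\{1\}$, with right-hand side 1;
- $\{3r-1,3r+1\}$ for $r<k$, with right-hand side 0;
- $\{3,6,\dots,3k-3\}\cup\{3k-1,3k\}$, with right-hand side $-1$.

The pairs of $\mathcal X$ are $(3r-1,3r+1)$ for $r\le k-1$, $(3r,3r+3)$ for $r\le k-2$, $(3k-3,3k-1)$ and $(3k-1,3k)$. None lies inside another. The equations have the unique solution
$$w_{3r-2}=2^{1-r},\qquad w_{3r-1}=w_{3r}=-2^{-r}.$$

Let $c_{3k}=0$, let all other $c_j$ be 1, and apply Lemma 3.3 and GRID with $\kappa=0$. The solution violates the last bound, so the optimum is less than $2L$ by Lemma 2.2(i) and (ii).

On the other hand, Lemma 2.2(iii) gives a pair with values $(L,L)$ whose only violation is an excess of $2^{-k}$ on one edge of capacity $L$. Multiplying it by $L/(L+2^{-k})$ gives a feasible flow of total value greater than $2L-2^{1-k}$. So the optimum is a rational number strictly between $2L-2^{1-k}$ and $2L$. □

The order of the exponent is best possible, since Hadamard's inequality bounds the subdeterminants of the linear program (1)–(3) by $2^{O(|E|)}$. The remaining cases behave differently.

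**Proposition 3.6** *If $m_1+m_2\le3$, there is an optimal flow in which $f_1,f_2,\lambda_1,\lambda_2$ are quarter-integer.*

**Proof:** See Appendix A. □

**Corollary 3.7** *The optimal values of $(m_1,m_2)$-MFP over networks with integer capacities have bounded denominators if and only if $m_1+m_2\le3$. The same is true over planar networks with all terminals on the outer face.*

**Proof:** Combine Proposition 3.6 with Theorems 3.1 and 3.5. The proof of Theorem 3.5 also applies to the planar version of GRID, with $O(k^2)$ edges. □

## 4 A Tight Bound for Shortest Augmenting 2-Routes

We now turn to one commodity in a directed network $G=(V,A,u)$, with $m=2$.

### 4.1 The Algorithm

Algorithm AUG$'$ of [8] starts from zero and maintains an $s$-$t$ flow $f$ of amount $2\lambda$ with $f_e\le\min\{u_e,\lambda\}$. A forward arc of the residual graph is *tight* if $f_e=\lambda$. A *bridge* is a residual arc that lies on every residual $s$-$t$ path. The algorithm stops if there is no such path or if a bridge is tight.

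Otherwise it duplicates every bridge and chooses a 2-route with the fewest arcs in the resulting graph. It sends $\delta$ along each of the two paths, where $\delta$ is the least of the following quantities:

- the residual capacity of an arc used once;
- half the residual capacity of an arc used twice;
- $\lambda-f_e$, for a forward arc used twice.

**Theorem 4.1** (i) *Algorithm* AUG$'$ *makes $O(|V|^2|A|)$ augmentations.*

(ii) *For all integers $1\le n\le\eta\le n^2$, there is a network with $\Theta(n)$ vertices and $\Theta(\eta)$ arcs on which every execution of* AUG$'$ *makes at least $n^2\eta$ augmentations.*

Part (i) is proved in Appendix B.

### 4.2 A Counterexample

We start from a network $H$ that is slow for ordinary shortest augmenting paths, a variant of the example of Zadeh [15]. We then force AUG$'$ to fill and empty $H$ a total of $n$ times. Put $\phi=(n+1)\eta$ and $U=8n\phi$. Every arc whose capacity is not specified has capacity $U$.

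The network $H$ has two directed chains $a=a_0,a_1,\dots,a_{4n}$ and $b_{4n},\dots,b_1,b_0=b$, two hubs $x$ and $y$, and two sets $I$ and $J$ of $n$ vertices each. It has all arcs from $x$ to $I$, all arcs from $J$ to $y$, and any $\eta$ distinct *unit arcs* of capacity 1 from $I$ to $J$. For $j=0,\dots,n$ it also has two arcs *of index $j$*, each of capacity $\eta$. These are $(a_{4j},x)$ and $(y,b_{4j})$ if $j$ is even, and $(a_{4j},y)$ and $(x,b_{4j})$ if $j$ is odd. Note that $H$ is acyclic.

**Lemma 4.2** *Starting from zero, augment along shortest residual $a$-$b$ paths in $H$. Until $\phi$ units have been sent, such a path exists and has residual capacity 1. It has $8j+5$ arcs when the amount already sent lies in $[j\eta,(j+1)\eta)$.*

**Proof:** Suppose $j\eta+r$ units have been sent, with $0\le r<\eta$. Assume inductively that the flow is integer and that the arcs of index $j$ carry $r$, those of smaller index are saturated, and those of larger index are empty. Then the number of full unit arcs is $r$ for even $j$, and $\eta-r$ for odd $j$.

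There is a residual path with $8j+5$ arcs that uses both arcs of index $j$. It passes between the hubs in three steps, through an empty unit arc if $j$ is even, and backward through a full one if $j$ is odd.

A path that first leaves the $a$-chain, or last enters the $b$-chain, by an arc of larger index has at least $8j+6$ arcs. Passing between the hubs by way of a chain takes at least six arcs. So every shortest path has the form described. It carries exactly one unit, and the hypothesis is preserved. □

**Proof of Theorem 4.1(ii):** Add the following to $H$.

- A directed *spine* $s=v_0,v_1,\dots,v_{2n-1},v'_{2n-1},\dots,v'_1,v'_0=t$.
- Two further $s$-$t$ paths with two arcs each.
- Four *connectors*, which are directed paths with $\ell=|V(H)|+8n$ arcs each. They lead from new vertices $a^-$ and $b^-$ to $a$ and $b$, and from $a$ and $b$ to new vertices $a^+$ and $b^+$, respectively.
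- For $i=0,\dots,2n-1$, an entrance gate and an exit gate, each an arc of capacity $\phi$. These are $(v_i,a^-)$ and $(b^+,v'_i)$ for even $i$, and $(v_i,b^-)$ and $(a^+,v'_i)$ for odd $i$.

The network has $\Theta(n)$ vertices and $\Theta(\eta)$ arcs. The first iteration saturates the two short paths, so $\lambda\ge U$ from then on.

Say that the algorithm is in *round $i$* if the gates numbered below $i$ are saturated, those above $i$ are empty, and the two gates $i$ carry the same amount $r<\phi$. We show by induction that rounds $0,\dots,2n-1$ occur in turn. We also show that in round $i$, the network $H$ carries an integer $a$-$b$ flow. For even $i$ this flow has amount $r$ and arises as in Lemma 4.2. For odd $i$ it has amount $\phi-r$.

In round $i$, the first $i$ and the last $i$ spine arcs are bridges. Every residual $s$-$t$ path begins with $v_0,\dots,v_i$ and ends with $v'_i,\dots,v'_0$. Call a 2-route *standard* if one path is the spine, while the other goes from $v_i$ to $v'_i$ through entrance gate $i$, a connector, a shortest residual path of $H$, a connector, and exit gate $i$. The path in $H$ runs from $a$ to $b$ for even $i$, and from $b$ to $a$ for odd $i$.

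A standard 2-route exists, by Lemma 4.2 for even $i$, and because $\phi-r>0$ for odd $i$. Consequently there are no other bridges. Its length is at most $2(4n-1)+2+2\ell+|V(H)|-1<3\ell$.

We claim that every shortest 2-route is standard. The spine arc leaving $v_i$ is not duplicated, so one path takes entrance gate $i$. From the head of any entrance gate, backward arcs lead only to vertices $v_j$ with $j\le i$, which have already been visited. So this path traverses a whole connector into $H$. Symmetrically, one of the paths traverses a whole connector from $H$ to exit gate $i$.

A shortest 2-route has no room for a third traversal of a connector, and a path that visits $H$ needs two. Hence one path makes both traversals and stays in $H$ between them. The other path can take no entrance gate, so it is the spine. By minimality, the part inside $H$ is a shortest residual path. This proves the claim.

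Over all rounds, the values of $\delta$ sum to $2n\phi$. So no arc outside the two short paths carries more than $U/2$. No such arc becomes tight, and the limits on $\delta$ from the spine and the connectors are at least $U/4>\phi$. Therefore $\delta$ is the smaller of $\phi-r$ and the residual capacity of the path in $H$, which is a positive integer.

By Lemma 4.2, an even round takes exactly $\phi$ augmentations. An odd round ends with a circulation in $H$, which is zero because $H$ is acyclic. This completes the induction. The $n$ even rounds take $n\phi\ge n^2\eta$ augmentations. □

The first 2-route of round 2 has $8n-4$ fewer arcs than the last 2-route of round 0. So Lemma 4.4(i) of [8], which asserts that this length never decreases, fails when new bridges are duplicated. Every augmentation in these rounds changes the flow on $\Omega(n)$ arcs. For $\eta=n$ the algorithm therefore takes $\Omega(|V|^4)$ time, whereas Theorem 4.5 of [8] would give $O(|V|^3\log|V|)$. By Theorem 4.1(i), that time bound becomes valid when multiplied by $|V|$.

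## 5 Conclusions

In undirected networks, two multiroute commodities have optimal values with bounded denominators exactly when they use at most three routes in total. With five or more routes, the problem represents arbitrary rational polytopes, even in the plane. For one commodity, the worst case of AUG$'$ is $\Theta(|V|^2|A|)$ augmentations.

For $(2,2)$ and $(3,1)$ we have shown only that the denominators can grow linearly with $|E|$. We leave open whether they can grow exponentially, and whether Theorem 3.4 extends to these two cases.

## References

[1] C. C. Aggarwal and J. B. Orlin, On Multiroute Maximum Flows in Networks, *Networks*, **39**, 2002, 43-52.

[2] S. Barman and S. Chawla, Region Growing for Multi-Route Cuts, arXiv:0908.0350, 2009.

[3] H. Bruhn, J. Černý, A. Hall, P. Kolman, and J. Sgall, Single Source Multiroute Flows and Cuts on Uniform Capacity Networks, *Theory of Computing*, **4**, 2008, 1-20.

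[4] J. A. De Loera and S. Onn, All Linear and Integer Programs Are Slim 3-Way Transportation Programs, *SIAM Journal on Optimization*, **17**, 2006, 806-821.

[5] M. Ding, R. Kyng, and P. Zhang, Two-Commodity Flow Is Equivalent to Linear Programming under Nearly-Linear Time Reductions, arXiv:2201.11587, 2022.

[6] D. Du, Multiroute Flow Problem, *PhD Thesis, The University of Texas at Dallas*, 2003.

[7] D. Du and R. Chandrasekaran, The Multiroute Two-commodity Maximum Flow Problem, *Working Paper, The University of Texas at Dallas*, 2002.

[8] D. Du and R. Chandrasekaran, The Multiroute Maximum Flow Problem Revisited, manuscript of January 20, 2005. All statement numbers refer to this version.

[9] V. Dujmović and D. R. Wood, Stacks, Queues and Tracks: Layouts of Graph Subdivisions, *Discrete Mathematics and Theoretical Computer Science*, **7**, 2005, 155-202.

[10] D. Gale, A Theorem on Flows in Networks, *Pacific Journal of Mathematics*, **7**, 1957, 1073-1082.

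[11] T. C. Hu, Multi-Commodity Network Flows, *Operations Research*, **11**, 1963, 344-360.

[12] A. Itai, Two-Commodity Flow, *Journal of the ACM*, **25**, 1978, 596-611.

[13] W. Kishimoto, A Method for Obtaining the Maximum Multiroute Flows in a Network, *Networks*, **27**, 1996, 279-291.

[14] M. Sakarovitch, Two Commodity Network Flows and Linear Programming, *Mathematical Programming*, **4**, 1973, 1-20.

[15] N. Zadeh, Theoretical Efficiency of the Edmonds-Karp Algorithm for Computing Maximal Flows, *Journal of the ACM*, **19**, 1972, 184-192.

## APPENDIX A

**Proof of Proposition 3.6:** The case $(1,1)$ is Hu's theorem [11]. For $(2,1)$, put $F_1=2\lambda_1$ and $F_2=\lambda_2$. We may ignore (3) for commodity 2, because removing cycles from $f_2$ restores it.

Call $h$ and $g$ *admissible* if $|h|,|g|\le u$ and they have the vertex supplies required of $f_1+f_2$ and $f_1-f_2$, respectively. The only other constraint is $|h+g|\le F_1$. So the following condition is necessary for $(F_1,F_2)$ to be feasible.

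(C) Admissible $h$ and $g$ exist, and $\min_h h(e)+\min_g g(e)\le F_1$ for every edge $e$ in either orientation.

We claim that if $F_1$ and $F_2$ are integers and (C) holds, then there is a feasible integer pair $(h,g)$.

Write $\psi=h+g$. Choose an admissible integer pair that minimizes $\sum_e\max\{|\psi(e)|-F_1,0\}$, and subject to this minimizes $\sum_e|\psi(e)|$. Orient the edges so that $\psi\ge0$. Where $\psi(e)>0$, both $h(e)$ and $g(e)$ exceed $-u(e)$, so either can be lowered by 1. By the second minimization, $\psi$ is therefore an acyclic $s_1$-$t_1$ flow, of amount $2F_1$.

Suppose that $\psi(e)>F_1$ for some $e=(v,w)$. Then $F_1\ge1$. By (C), one of the two flows, say $h$, is not minimal on $e$. So there is a $v$-$w$ path $Q$ avoiding $e$ along which one more unit of $h$ can be sent. Call an edge of $Q$ *bad* if it is traversed forward and has $\psi\ge F_1$. Choose $Q$ with the fewest bad edges.

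If $e'$ is bad, then $\psi(e)+\psi(e')>2F_1$, so some path in a decomposition of $\psi$ contains both edges. If $e'$ comes first on it, follow that path backward from $v$ to the head of $e'$, and continue along $Q$. If $e$ comes first, follow $Q$ to the tail of $e'$, and then follow that path backward to $w$. Either walk contains a usable path with fewer bad edges. Hence $Q$ has no bad edge. Sending one unit of $h$ along $Q$ and back across $e$ now lowers the first sum. This contradiction proves the claim.

By Gale's theorem [10], a flow with given balanced supplies exists exactly when the supply of each vertex set is at most the capacity leaving it. Consequently $\min_h h(e)$ is the largest of $-u(e)$ and the numbers
$$(\text{supply of }S)-(\text{capacity of the edges leaving } S \text{ other than } e),$$
over the sets $S$ that $e$ leaves. The same holds for $g$. Each supply is a combination of $F_1$ and $F_2$ with coefficients in $\{0,\pm1\}$. So (C) is a finite system of inequalities $\gamma_1F_1+\gamma_2F_2\le\gamma_0$ with integer data, $\gamma_1\le1$ and $\gamma_2\le2$.

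By the claim and scaling, this system and $F_1,F_2\ge0$ describe the rational points of the feasible polygon, and hence the polygon itself. Each commodity can be scaled down separately, so any negative $\gamma_1$ or $\gamma_2$ may be replaced by zero. All $2\times2$ determinants of coefficients are then at most 2 in absolute value, and the vertices are half-integer.

Take an optimal vertex, and apply the claim to twice that vertex with capacities $2u$. After halving, $h$ and $g$ are half-integer, so $f_1,f_2,\lambda_1,\lambda_2$ are quarter-integer. □

## APPENDIX B

**Proof of Theorem 4.1(i):** We first show that bridges persist. A bridge $e$ is the only residual arc leaving some set $S$ with $s\in S$ and $t\notin S$. Each of the two augmenting paths uses one copy of $e$, so neither re-enters $S$. Hence no new residual arc leaves $S$, and $e$ remains a bridge until the algorithm stops. All bridges lie on one path, so at most $|V|$ different sets of bridges occur.

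While the set of bridges is fixed, the duality argument of [8, Appendix D] applies, as follows. Let $y$ be the chosen 2-route. It is a minimum cost flow of amount 2 for unit costs and capacities. So there are potentials $\pi$ for which $\bar c(i,j)=1+\pi_i-\pi_j$ is nonpositive on $y$ and nonnegative on the other arcs. The length of any 2-route $y'$ is
$$2(\pi_t-\pi_s)+\sum_{e\in y'}\bar c(e).$$

If the augmentation creates no bridge, every new arc is the reverse of an arc of $y$, and so has $\bar c\ge2$. Therefore the shortest length does not decrease. If it stays the same, every new shortest 2-route was already a shortest 2-route before the augmentation.

Each augmentation either removes an arc of $y$ from the residual graph, or makes a bridge tight and ends the algorithm. So while the bridges and the shortest length are both fixed, the union of all shortest 2-routes loses an arc in every iteration. This gives $O(|A|)$ iterations for each of at most $2|V|$ lengths and each of at most $|V|$ sets of bridges. □
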